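# Domain Adaptation under Unindexed Gradual Shift: Nearly Tight Query Complexity with a Black-Box Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual shift and margin assumptions can control the entanglement term in domain alignment bounds, even when the stages of the shift are mixed into one unlabeled target. We determine, up to logarithmic factors, what it costs to exploit them. The learner has black-box access to a denoiser for the pooled source and target data, and no hypothesis class is assumed. Suppose the shift has $s$ evenly weighted steps, consecutive steps have constant overlap after corruption, and corruption leaves label ambiguity $\eta$. Once the query budget $Q$ exceeds a fixed polynomial in $s/\eta$, the best worst-case target risk is, up to logarithmic factors in $s/\eta$,

$$\min\Big\{1,\ \eta\Big(s+\frac{s^2}{\log^2Q}\Big)\Big\}.$$

The upper bound holds for every corruption channel and tolerates an inverse-polynomial error in the denoiser. The lower bound uses a token-dropping channel and holds for all adaptive learners. With an exact denoiser, we also construct an importance-weighted alignment whose entanglement can be certified, given $\eta$, without target labels.

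## 1. Introduction

Unsupervised domain adaptation (DA) often proceeds by matching target inputs to source inputs. This succeeds if matched points tend to share a label. Their failure to do so is called *entanglement* (Koç et al., 2025), and it cannot be measured without target labels.

Koç et al. (2026) showed that a gradual shift (GS) assumption and a probabilistic margin (PM) assumption together control entanglement, and that the source may be reweighted to ease the matching. Their shift is *unindexed*: the learner sees only a mixture of its stages. Three difficulties remain. The assumptions concern the outputs of the classifier being trained. The objective is non-convex. The coefficient in the bound is unknown without target labels, and they leave its estimation open.

The underlying question is this: *if the data shift gradually and the classes are separated, can a learner find the right matching, and at what cost?*

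In high dimension, samples alone need not reveal which points are connected. We therefore give the learner a generative model that reconstructs corrupted inputs, and count the queries made to it. For a uniform shift of $s$ steps (Section 3), label ambiguity $\eta$, and a fixed small target risk, we prove that the worst case has three regimes.

| Label ambiguity | Queries required |
|---|---|
| $\eta\lesssim s^{-2}$ | polynomial in $s$ |
| $s^{-2}\ll\eta\ll s^{-1}$ | $\exp(\tilde\Theta(s\sqrt\eta))$ |
| $\eta\gtrsim s^{-1}$ | no number suffices |

In the middle regime the data determine the target labels, yet a perfect generative model does not make them cheap to find. Theorem 3.1 gives the algorithm and Theorem 3.2 the lower bound. Section 4 gives a weighted alignment with a label-free certificate, which addresses the estimation problem in this model.

**Notation.** The source $p$ and target $q$ are distributions on $\mathcal X\times\mathcal Y$, with input marginals $p_{\rm x},q_{\rm x}$. The label set is finite, all spaces are standard Borel, and $e_y$ is the one-hot vector of $y$. Risks $\epsilon_p,\epsilon_q$ use the 0–1 loss and average over the predictor's randomness. We write $|\cdot|$ for the Euclidean norm and $\mathrm{clip}_r$ for projection onto the ball of radius $r$. The letters $C,c$ denote positive universal constants that may change between occurrences.

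## 2. Background and Related Work

### 2.1. Weighted Alignment

An *alignment* is a randomized procedure that takes the input $X$ of a target example $(X,Y)$ and either fails or returns a source example $(X',Y')$. It does not read label values. The returned example has law $w(x)p(x,y)$, for importance weights with $\mathbb E_pw\le1$. The *mismatch* of the alignment is

$$\mathcal E\doteq\Pr(\text{failure or }Y'\ne Y).$$

This dominates the average total variation (TV) distance between $q(\cdot\mid X)$ and $p(\cdot\mid X')$, which is the label entanglement along this coupling of inputs. Writing $\epsilon_p^w$ for the weighted source risk, a union bound gives, for every classifier $f$,

$$\epsilon_q(f)\le\epsilon_p^w(f)+\Pr\big(f(X)\neq f(X')\big)+\mathcal E.\tag{1}$$

Only the last term involves target labels.

### 2.2. Denoisers and Queries

Fix a known corruption channel $K(\cdot\mid x)$, such as additive noise or masking. Draw $(X,Y)$ from $p$ or $q$ with equal probability, and draw $Z\sim K(\cdot\mid X)$. The *record* $V$ is $(X,Y)$ for a source draw and $(X,\bot)$ for a target draw. We call these *labeled* and *unlabeled* records. Let $\mu$ be the law of $(V,Z)$, and let $\chi$ indicate that $V$ is unlabeled.

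**Definition 2.1** (Denoiser and queries). The denoiser $D(\cdot\mid z)$ is the law of $V$ given $Z=z$. A kernel $\hat D$ is *$\zeta$-accurate* if $\mathbb E\,\mathrm{TV}(\hat D(\cdot\mid Z),D(\cdot\mid Z))\le\zeta$. A *$Q$-query predictor* receives a test input and makes at most $Q$ adaptive queries before predicting. Each query returns a fresh record, or a sample from the denoiser at a chosen $z$.

Any training samples count towards $Q$. Other computation, including sampling from $K$, is free.

We view records and corrupted inputs as the *nodes* of a bipartite graph with edge measure $\mu$. For a node function $U$, put $\nabla U(v,z)\doteq U(z)-U(v)$. We call $U$ *grounded* if it vanishes on labeled records. The norms $\|\cdot\|_1$ and $\|\cdot\|$ are those of $L^1(\mu)$ and $L^2(\mu)$. For randomized edge functions, they also average over the random seed.

### 2.3. Related Work

Kumar et al. (2020) and Wang et al. (2022) study gradual DA with indexed intermediate domains. For unindexed data, the closest guarantees assume expansion. Cai et al. (2021), building on Wei et al. (2021), obtain a risk linear in the inverse expansion, for an exact constrained minimizer whose computation they set aside. The spectral analysis of HaoChen et al. (2021) is quadratic in the inverse conductance. These models differ from ours and from each other. We show that, under black-box access, a gap between linear and quadratic rates is unavoidable, and we determine the tradeoff between them up to logarithms.

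**Techniques.** The corrupt-and-denoise chain is due to Bengio et al. (2013). Our first iterate is harmonic label propagation (Zhu et al., 2003), and later iterates move towards a minimum cut (Blum & Chawla, 2001). The iteration is Douglas–Rachford splitting (Lions & Mercier, 1979). Repeated Laplacian solves were used for flow and total variation problems by Christiano et al. (2011), Lee et al. (2013) and Jacobs et al. (2019). We also use canonical paths (Sinclair, 1992) and recursive local simulation (Parnas & Ron, 2007). Csóka & Pongrácz give local flow and cut algorithms for bounded degree, whereas our graph may be continuous.

Our lower bound uses a label-guessing game on trees, in which some transitions erase information, following the matching lower bound of Behnezhad et al. (2023). Their argument rests on rare edges. Ours balances diffusion against erasure, which produces the exponent $s\sqrt\eta$.

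## 3. Assumptions and the Cost of Adaptation

We state GS and PM for the data and the channel. They are counterparts of the assumptions of Koç et al. (2026) that do not depend on a trained classifier.

**Assumption 3.1** (Gradual Shift). $\mathrm{GS}(a,s,\rho,\omega)$ holds if there are a random path $(X_0,\dots,X_s)$ and weights $r_i\ge a>0$ such that

$$\mathrm{law}(X_0)\le\rho\,p_{\rm x},\qquad q_{\rm x}=\sum_{i=1}^sr_i\,\mathrm{law}(X_i),$$

and $\mathrm{TV}(K(\cdot\mid X_{i-1}),K(\cdot\mid X_i))\le1-\omega<1$ almost surely for each $i$. Set

$$\lambda\doteq\frac{2\max\{\rho,2/a\}}{\omega}\ \ge\ 4s.$$

The shift is *uniform* if $a=1/s$, $\rho=1$ and $\omega=1/2$. In that case $\lambda=8s$.

The path may start from a reweighted source. Neither the path nor its indices are observed.

**Assumption 3.2** (Probabilistic Margin). $\mathrm{PM}(\eta)$ holds if some measurable $h$ has $\Pr(h(Z)\neq Y)\le\eta$ in the pooled experiment.

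This form of margin is the label recoverability condition of HaoChen et al. (2021). As an example, take $K(\cdot\mid x)=\mathcal N(x,\sigma^2I)$. Steps of length at most $\sigma$ allow $\omega=1/2$. Classes contained in convex sets at pairwise distance at least $M$ allow $\eta=|\mathcal Y|e^{-M^2/(8\sigma^2)}$, by pairwise separating hyperplanes. Neither quantity depends on the dimension.

Our upper bound also covers expansion. For an integer $\lambda\ge1$, say that $\mathrm{EX}(\lambda)$ holds if every measurable node set $A$ containing no labeled record satisfies

$$\mu(V\in A)\le\lambda\,\mu(\text{exactly one of }V,Z\text{ lies in }A).$$

**Analysis.** We now state the main results. Full proofs are in Appendix A.

**Theorem 3.1** (Upper bound). *Assume $\mathrm{PM}(\eta)$. Assume also either $\mathrm{GS}(a,s,\rho,\omega)$, or $\mathrm{EX}(\lambda)$ with $s\doteq\lambda$. For every integer $R\ge1$ and $\delta\in(0,1)$, there is a predictor making $(2\lambda R/\delta)^{CR}$ queries with*

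$$\epsilon_q\le C\lambda\eta\Big(1+\frac{s}{R^2}\Big)+\delta.$$

*It does not need to know $\eta$. The guarantee holds with any $\zeta$-accurate denoiser, provided $\zeta\le(2\lambda R/\delta)^{-C}$.*

*Proof Sketch.* We seek a node function that agrees with the source labels and has small gradient. After $R$ splitting steps, its gradient has one part with $L^1$ norm $O(\eta)$ and another with squared $L^2$ norm $O(\eta/R^2)$. Along the shift, these contribute $\lambda\eta$ and $s\lambda\eta/R^2$ to the risk. Each step is evaluated by random walks that call the previous step. The iteration is nonexpansive, so polynomial accuracy at each level suffices. □

For the lower bound, an input is an unordered pair of tokens $\{t,t'\}$, possibly equal. The *token-dropping channel* returns one of the two uniformly at random.

**Theorem 3.2** (Lower bound). *Let $s,Q\ge2$ and $\eta\in(0,1)$. For the token-dropping channel on a suitable finite alphabet, every $Q$-query predictor has*

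$$\epsilon_q\ge c\min\Big\{1,\ \eta\Big(s+\frac{s^2}{\log^2Q}\Big)\Big\}$$

*on some binary instance with $\mathrm{PM}(\eta)$ and a uniform shift of $s$ steps. This holds even if a query at $z$ returns the entire distribution $D(\cdot\mid z)$, and even if labels are constant along the shift paths.*

*Proof Sketch.* Each class moves along its own long ladder of tokens. About an $\eta$ fraction of edges lead to an unrelated position. Even if the learner is told of every jump that lands near an end, it cannot detect those that land in the middle. To learn its label, it must travel a distance of order $s$ without a jump. Doing so in $j$ steps has probability at most $2\exp(-c\eta j-cs^2/j)\le2\exp(-cs\sqrt\eta)$. □

Let $\epsilon^\star(s,\eta,Q)$ be the minimax risk of $Q$-query predictors under $\mathrm{PM}(\eta)$ and a uniform shift of $s$ steps, for the worst channel.

**Corollary 3.1.** *Let $s\ge2$ and $\eta\in(0,1)$.*

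1. *For $Q\ge(s/\eta)^C$,*
$$c\min\Big\{1,\eta\Big(s+\frac{s^2}{\log^2Q}\Big)\Big\}\le\epsilon^\star(s,\eta,Q)\le C\eta\Big(s+\frac{s^2\log^2(s/\eta)}{\log^2Q}\Big).$$
2. *For $Cs\eta\le\delta\le c$, the least budget $Q\ge2$ that guarantees risk $\delta$ satisfies*
$$c\,s\sqrt{\eta/\delta}\ \le\ \log Q\ \le\ C\big(1+s\sqrt{\eta/\delta}\big)\log(s/\delta).$$

*Proof.* The lower bounds follow from Theorem 3.2. For the first upper bound, apply Theorem 3.1 with $\delta=\eta$ and $R=\min\{s,\lfloor\log Q/(C\log(s/\eta))\rfloor\}$. For the second, apply it with accuracy $\delta/2$ and $R=\lceil Cs\sqrt{\eta/\delta}\rceil$. □

Suppose $\eta$ is inverse-polynomial in $s$ and $s\eta$ is small. Polynomially many queries then cannot improve on $\min\{1,s^2\eta\}$ by more than a factor $O(\log^2s)$. The statistically optimal rate $s\eta$ costs $\exp(\tilde\Theta(\sqrt s))$ queries. A uniform shift satisfies $\mathrm{EX}(8s)$, by (4) below, so the same tradeoff holds under expansion.

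## 4. Capacity-Constrained Weighted Transport

We now describe the algorithm. The same iteration also produces an alignment.

**Random walks.** From a node $n$, alternately apply $K$ and $D$, and stop at the first time $\tau$ at which the walk is at a labeled record. Let $Y_\tau$ be the label of that record. Let $\sigma_t=+1$ if step $t$ denoises and $\sigma_t=-1$ if it corrupts. For a bounded edge function $F$, define

$$U^\circ(n)\doteq\mathbb E_n\,e_{Y_\tau},\qquad GF(n)\doteq\mathbb E_n\sum_{t<\tau}\sigma_tF(\text{edge at step }t).$$

Let $T(n)$ be the expected number of visits to unlabeled records, counting time $0$.

**The iteration.** Given a radius $r$ and node functions $B_k$, set $g_0=0$. For $k=0,\dots,R-1$, set

$$c_k=\mathrm{clip}_r(g_k),\qquad F_k=c_k+\sum_{j\le k}c_j,\qquad U_k=B_k-GF_k,\qquad g_{k+1}=c_k+\nabla\hat U_k.\tag{2}$$

We use two choices of parameters.

- *Prediction:* $B_k=U^\circ$ and $r=1/R$. At a test input $x$, output the label with the largest coordinate in $\frac1R\sum_{k<R}\hat U_k(x,\bot)$.
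- *Alignment:* $B_k=-(k+1)T$ and $r=\lambda$. Output the edge function $J=\frac1R\big(g_R+\sum_{k<R}c_k\big)$.

In both cases $U_k(n)$ is the expectation of a functional of the walk. Its estimate $\hat U_k(n)$ averages this functional over $m$ independent walks. A walk that has not stopped after $N$ steps contributes zero. On each traversed edge, $F_k$ is evaluated by a fresh recursive call, so the graph is never constructed.

**From a flow to an alignment.** Let $J$ be a real, possibly randomized, edge function that ignores label values and has $|J|\le J_{\max}$. We read $J(v,z)>0$ as mass moving from $v$ to $z$. Its *defect* is

$$\mathrm{def}(J)\doteq\mathbb E\big|\mathbb E[J\mid Z]\big|+\mathbb E\big[\chi\,|\mathbb E[J\mid V]-1|\big].$$

We call a flow with zero defect *feasible*. In a feasible flow, every target record emits unit mass and corrupted inputs conserve mass. The amount absorbed at each source record is left free. This is the semi-relaxed constraint of weighted alignment, imposed on transport that moves through the data.

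The *$J$-guided walk* starts at a target record and repeatedly proposes a neighbor using $K$ or $D$. It accepts a corruption with probability $J_+/J_{\max}$ and a denoising with probability $J_-/J_{\max}$, using a fresh value of $J$ on the proposed edge. Otherwise it stays in place. It returns the first labeled record that it reaches, and fails if there is none within $N_0$ proposals.

**Proposition 4.1** (Certificate). *Assume only $\mathrm{PM}(\eta)$, and use the exact denoiser. For every such $J$ and every $\kappa\ge0$, the $J$-guided alignment satisfies*

$$\mathcal E\le(2\kappa+4)\eta+2\,\mathbb E(|J|-\kappa)_++2\,\mathrm{def}(J)+\frac{3J_{\max}}{N_0}.\tag{3}$$

Apart from $\eta$, everything on the right can be estimated by sampling from the records, $K$ and $D$. Together, (1) and (3) bound the target risk of any classifier, whether or not the shift is gradual. The observed capacity $\kappa$ takes the place of the unknown shift coefficient. Under GS, a good certificate can be found.

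**Theorem 4.1** (Weighted alignment). *Assume $\mathrm{GS}(a,s,\rho,\omega)$ and use the exact denoiser. For an integer $R\ge1$ and $\delta\in(0,1)$, put $\kappa=\lambda(1+8s/(\delta R^2))$. Iteration (2) gives an alignment making $(2\lambda R/\delta)^{CR}$ queries for which the last three terms of (3) sum to at most $\delta$. Consequently, for every labeling of $p_{\rm x},q_{\rm x}$ satisfying $\mathrm{PM}(\eta)$,*

$$\mathcal E\le C\lambda\eta\Big(1+\frac{s}{\delta R^2}\Big)+\delta.$$

An alignment also predicts, by returning $Y'$, so Theorem 3.2 bounds its mismatch from below. For a uniform shift and a fixed small mismatch, alignment therefore has the same three regimes as prediction.

## 5. Conclusion

With black-box access to a denoiser, gradual shift and a margin suffice for adaptation without any restriction on the hypothesis class. For uniform shifts, we determined the worst-case cost up to logarithmic factors. We also constructed a weighted alignment with a label-free certificate.

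The results have limits. The ambiguity $\eta$ must be assumed, and we do not study how to train the denoiser. The lower bound concerns black-box access and one channel, and it is open whether Gaussian corruption permits a better tradeoff. The logarithmic gap in Corollary 3.1 also remains.

## References

- Behnezhad, Roghani, Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS, 2023.
- Bengio, Yao, Alain, Vincent. Generalized denoising auto-encoders as generative models. NeurIPS, 2013.
- Blum, Chawla. Learning from labeled and unlabeled data using graph mincuts. ICML, 2001.
- Cai, Gao, Lee, Lei. A theory of label propagation for subpopulation shift. ICML, 2021.
- Christiano, Kelner, Mądry, Spielman, Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
- Csóka, Pongrácz. Local algorithms for the maximum flow and minimum cut in bounded-degree networks. arXiv:1005.0513.
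- HaoChen, Wei, Gaidon, Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Jacobs, Léger, Li, Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. SIAM J. Numer. Anal., 2019.
- Koç, Soen, Chiang, Sugiyama. Domain adaptation and entanglement: an optimal transport perspective. AISTATS, 2025.
- Koç, Soen, Li, Sugiyama. Incorporating importance weighting in optimal transport based domain alignment. ICML, 2026.
- Kumar, Ma, Liang. Understanding self-training for gradual domain adaptation. ICML, 2020.
- Lee, Rao, Srivastava. A new approach to computing maximum flows using electrical flows. STOC, 2013.
- Lions, Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
- Parnas, Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theor. Comput. Sci., 2007.
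- Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. Combin. Probab. Comput., 1992.
- Wang, Li, Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. ICML, 2022.
- Wei, Shen, Chen, Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.
- Zhu, Ghahramani, Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.

# Appendix

## A. Proofs

### A.1. Preliminary Lemmas

We first translate PM into a statement about the graph.

**Lemma A.1.** *Under $\mathrm{PM}(\eta)$, there is a labeling $H$ of the nodes that agrees with the labeled records and satisfies $\mu(H(V)\ne H(Z))\le\eta$ and $\Pr_q(H(X,\bot)\ne Y)\le4\eta$.*

*Proof.* Set $H(z)=h(z)$ and $H(x,y)=y$. Let $H(x,\bot)$ be a most likely value of $h(Z)$ for $Z\sim K(\cdot\mid x)$. In the target, $Y$ and $Z$ are independent given $X$. Hence

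$$\Pr_q\big(H(X,\bot)\ne h(Z)\big)\le\Pr_q\big(Y\ne h(Z)\big)\le2\eta.$$

Averaging the first inequality with the source gives the first claim. The second follows by a union bound. □

The next four lemmas hold under either GS or EX. Put $\Lambda\doteq18s\lambda\le18\lambda^2$.

**Lemma A.2.** *If $U$ is grounded and $|\nabla U|\le b+e$ for nonnegative edge functions $b,e$, then*

$$\mathbb E\min\{|U(V)|,1\}^2\le12\lambda\|b\|_1+\Lambda\|e\|^2.$$

*Moreover, $\mathbb E|U(V)|^2\le\Lambda\|\nabla U\|^2$.*

*Proof.* Assume GS. Given the path, draw $Z_i$ from the normalized minimum of the measures $K(\cdot\mid X_{i-1})$ and $K(\cdot\mid X_i)$. Its law is at most $1/\omega$ times either measure. Let $V_0=(X_0,Y_0)$ with a fresh $Y_0\sim p(\cdot\mid X_0)$, and let $V_i=(X_i,\bot)$ for $i\ge1$. Since $\sum_{i\ge1}\mathrm{law}(X_i)\le q_{\rm x}/a$ and each domain has pooled mass $1/2$,

$$\sum_{i=1}^s\big[\mathrm{law}(V_{i-1},Z_i)+\mathrm{law}(V_i,Z_i)\big]\le\frac{2\rho}{\omega}(1-\chi)\mu+\frac{4}{a\omega}\chi\mu\le\lambda\mu.\tag{4}$$

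Draw $I$ independently with $\Pr(I=i)=r_i$, so that $X_I\sim q_{\rm x}$. Let $S_b,S_e$ be the sums of $b,e$ over the $2s$ edges in (4). Telescoping gives $|U(V_I)|\le S_b+S_e$, and so $\min\{|U(V_I)|,1\}^2\le2S_b+2S_e^2$. By (4) and Cauchy–Schwarz, $\mathbb ES_b\le\lambda\|b\|_1$ and $\mathbb ES_e^2\le2s\lambda\|e\|^2$. The first claim follows.

Assume EX instead. Let $u=\min\{|U|,1\}$ and $A=\mathbb E[u(V)^2+u(Z)^2]$. Integrating EX over the level sets of $u^2$ gives $\mathbb Eu(V)^2\le\lambda\|\nabla(u^2)\|_1$. Therefore

$$A\le3\lambda\|\nabla(u^2)\|_1\le3\lambda\big(2\|b\|_1+\sqrt{2A}\,\|e\|\big)\le6\lambda\|b\|_1+\tfrac12A+9\lambda^2\|e\|^2,$$

which proves the first claim again.

For the second claim, apply the first to $tU$ with $b=0$, divide by $t^2$, and let $t\downarrow0$. □

Let $\Pi$ be the orthogonal projection onto the closure of $\{\nabla U:U\text{ grounded and square integrable}\}$. Then $\Pi F=0$ exactly when $\mathbb E[F\mid Z]=0$ and $\chi\,\mathbb E[F\mid V]=0$.

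**Lemma A.3.** *For a walk started from $V$ or from $Z$, $\Pr(\tau>t)\le3e^{-t/(2\Lambda)}$. For every bounded, possibly randomized $F$, we have $\nabla GF=\Pi F$. Also, $\Pi\nabla U^\circ=0$, and $-\nabla T$ is feasible.*

*Proof.* On grounded functions of $V$, define $P\phi=\chi\,\mathbb E[\mathbb E[\phi(V)\mid Z]\mid V]$. This operator is self-adjoint and positive semidefinite. Extend $\phi$ to corrupted inputs by $\phi(Z)=\mathbb E[\phi(V)\mid Z]$. By Lemma A.2,

$$\mathbb E\phi(V)^2-\langle\phi,P\phi\rangle=\|\nabla\phi\|^2\ge\mathbb E\phi(V)^2/\Lambda.$$

Thus $\|P\|\le1-1/\Lambda$. From $V$ we get $\Pr(\tau>2j)=\langle\chi,P^j\chi\rangle\le e^{-j/\Lambda}$. Starting from $Z$ adds one step, and the tail bound follows.

In particular, $GF$ and $T$ are square integrable. Conditioning on the first step gives

$$GF(z)=\mathbb E[F+GF(V)\mid Z=z],\qquad GF(v)=\mathbb E[-F+GF(Z)\mid V=v]$$

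for unlabeled $v$. These identities say that $\Pi(F-\nabla GF)=0$. Since $GF$ is grounded, $\nabla GF=\Pi F$. The last two claims follow from the same conditioning for $U^\circ$ and $T$. □

**Lemma A.4.** *Let $\alpha\in(0,1)$ and $\Gamma=2\lambda R/\alpha$. There are $m,N\le\Gamma^C$ such that, for any $\Gamma^{-C}$-accurate denoiser and all $k<R$, both versions of (2) satisfy*

$$\mathbb E|\hat U_k(V)-U_k(V)|^2\le\alpha^2,\qquad\mathbb E|\hat U_k(Z)-U_k(Z)|^2\le\alpha^2.$$

*The estimates are bounded by $\Gamma^C$. Evaluating all iterates at a node or edge takes $\Gamma^{CR}$ queries.*

Here $U_k$ is defined from the true denoiser and from the randomized function $F_k$ that the algorithm actually computes.

*Proof.* Since $c_0=0$, clipping gives $|F_k|\le(k+1)r\le R\lambda$ at every pair $(v,z)$. The walk functional is therefore at most $2R\lambda(1+\tau)$ in norm. After truncation it is at most $A\doteq2R\lambda(1+N)$. There are three sources of error.

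1. By Jensen's inequality, the mean squared truncation bias is at most $4R^2\lambda^2\,\mathbb E[(1+\tau)^2;\tau>N]$. By Lemma A.3, this is at most $\alpha^2/9$ for $N=\lceil C\Lambda\log\Gamma\rceil$.
2. Couple the true and approximate walks maximally at each step, with common seeds for $F_k$. Until they separate, their position has a law dominated by that of $V$ or $Z$. They therefore separate within $N$ steps with probability at most $N\zeta$. The resulting mean squared bias is at most $4A^2N\zeta$.
3. The sampling variance is at most $A^2/m$.

Take $\zeta\le\alpha^2/(36A^2N)$ and $m=\lceil9A^2/\alpha^2\rceil$, and use the triangle inequality.

Let $Q_k$ bound the queries needed to evaluate $g_1,\dots,g_k$ at one edge. One value of $\hat U_k$ costs at most $mN(1+Q_k)$. We may thus take $Q_0=0$ and $1+Q_{k+1}=(1+2mN)(1+Q_k)$. □

Put $d=\nabla B_0$. For an edge function $g$, write $\bar g=\mathrm{clip}_r(g)$ and define

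$$\mathcal Tg\doteq\bar g+d+\Pi(g-2\bar g)=\tfrac12g+\tfrac12(2\Pi-\mathrm{Id})(g-2\bar g)+d.$$

**Lemma A.5.** *The map $\mathcal T$ is nonexpansive. With the parameters of Lemma A.4, $\|g_{k+1}-\mathcal Tg_k\|\le4\alpha$.*

*Proof.* The operator $2\Pi-\mathrm{Id}$ is an isometry. Up to sign, $g\mapsto g-2\bar g$ is reflection through a convex set, so it is nonexpansive. This proves the first claim.

We have $\Pi d=0$ for prediction and $\Pi d=d$ for alignment. In both cases, Lemma A.3 gives $\nabla U_k=d+k\Pi d-\Pi F_k$. Let $\varepsilon_k=\nabla\hat U_k-\nabla U_k$, so that $\|\varepsilon_k\|\le2\alpha$. For $k\ge1$,

$$g_k=c_{k-1}+\nabla U_{k-1}+\varepsilon_{k-1},\qquad F_k-F_{k-1}=2c_k-c_{k-1}.$$

Hence $\Pi(g_k-2c_k)=k\Pi d-\Pi F_k+\Pi\varepsilon_{k-1}$, and so $\mathcal Tg_k=c_k+\nabla U_k+\Pi\varepsilon_{k-1}$. This also holds for $k=0$, with $\varepsilon_{-1}=0$. Therefore $g_{k+1}-\mathcal Tg_k=\varepsilon_k-\Pi\varepsilon_{k-1}$. □

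### A.2. Proof of Theorem 3.1

Let $U^\star=e_H$, with $H$ from Lemma A.1, and let $g^\star=\nabla U^\star$. Then $\|g^\star\|_1\le2\eta$ and $\|g^\star\|^2\le2\eta$. Since $U^\star-U^\circ$ is grounded and $\Pi d=0$, we have $d=g^\star-\Pi g^\star$. Consequently

$$\mathcal Tg_k-g^\star=\tfrac12(g_k-g^\star)+\tfrac12(2\Pi-\mathrm{Id})(g_k-g^\star-2c_k).$$

Put $b_k=g_k-c_k$. Clipping at radius $1/R$ gives $\langle c_k,b_k\rangle=\|b_k\|_1/R$ and $\langle c_k,g^\star\rangle\le2\eta/R$. By convexity of the squared norm,

$$\begin{aligned}\|\mathcal Tg_k-g^\star\|^2&\le\|g_k-g^\star\|^2-2\langle c_k,b_k-g^\star\rangle\\&\le\|g_k-g^\star\|^2-\frac2R\|b_k\|_1+\frac{4\eta}R.\end{aligned}$$

Define $\Psi_k=\|g_k-g^\star\|^2+\frac2R\sum_{j<k}\|b_j\|_1$. Lemma A.5 and the inequality $(x+y)^2\le(1+1/R)x^2+(1+R)y^2$ give

$$\Psi_{k+1}\le(1+1/R)(\Psi_k+4\eta/R)+32R\alpha^2.$$

Since $\Psi_0\le2\eta$, we get $\Psi_R\le C\eta'$, where $\eta'=\eta+R^2\alpha^2$. In particular, $\|g_R\|^2\le C\eta'$.

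Let $\bar U=\frac1R\sum_{k<R}U_k$. Summing the identity $\nabla U_k=b_k+g_{k+1}-g_k-\varepsilon_k$ yields

$$\nabla(\bar U-U^\star)=\Big(\frac1R\sum_{k<R}b_k-g^\star\Big)+\frac1R\Big(g_R-\sum_{k<R}\varepsilon_k\Big).$$

The first part has $L^1$ norm at most $C\eta'$. The second has squared $L^2$ norm at most $C\eta'/R^2$. The left side does not depend on the seed, and averaging either part over the seed does not increase its norm. Since $\bar U-U^\star$ is grounded, Lemma A.2 gives

$$\mathbb E\min\{|\bar U(V)-U^\star(V)|,1\}^2\le C\lambda\eta'(1+s/R^2).$$

The predictor's vector is within $\alpha$ of $\bar U(V)$ in $L^2$. It outputs $H(V)$ whenever that vector is at distance less than $1/2$ from $U^\star(V)$. By Markov's inequality and Lemma A.1,

$$\epsilon_q\le C\lambda\eta(1+s/R^2)+C\lambda(R^2+s)\alpha^2.$$

Take $\alpha^2=\delta/(C\lambda^2R^2)$. Lemma A.4 gives the stated query count and denoiser accuracy. □

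### A.3. Proof of Theorem 3.2

We give one construction for each term. In both, $p$ is the law of $(X_0,Y)$, and $q$ is the average of the laws of $(X_i,Y)$ over $1\le i\le s$. Consecutive inputs share a token, so the shift is uniform. With probability $1-\beta$, the path stays at $\{*,*\}$ for a separate token $*$, with label $0$. Otherwise $Y$ is a fair bit and the path is as described below.

**The linear term.** Fix a bit $\iota$ and five tokens $u_0,u_1,o,t_0,t_1$. Use the path

$$\{u_Y,u_Y\},\quad\{u_Y,o\},\quad\{o,t_{Y\oplus\iota}\},\quad\{t_{Y\oplus\iota},t_{Y\oplus\iota}\},\ \dots$$

where the last input repeats. Only the token $o$ is ambiguous, and $\Pr(Z=o)=\beta/(2s)$. So $\beta=\min\{1,s\eta\}$ ensures $\mathrm{PM}(\eta)$.

Both values of $\iota$ give the same $p$, $q_{\rm x}$ and $D$. They give opposite labels on a target mass of $\beta(s-1)/s$. For one of them, the risk is therefore at least $\beta/4$, whatever the number of queries.

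**The quadratic term.** Let $\ell=\lfloor(s+1)/6\rfloor$ and $k=\lceil\log(8Q^2)\rceil$. If $\ell<2k$, then $s^2/\log^2Q\le C$ and the linear term suffices. Otherwise set

$$L=3\ell-1,\qquad\theta=2k^2/\ell^2\le\tfrac12,\qquad\beta=\min\{1,\eta/\theta\}.$$

*Step 1: a random instance.* A *state* is a pair $(y,i)$ of a class $y\in\{0,1\}$ and a level $i\in\{0,\dots,L\}$. Levels $1,\dots,L-1$ are *interior*. Levels $\ell,\dots,2\ell-1$ form the *middle*.

Partition $6\ell M$ tokens uniformly at random into blocks of size $M$, one for each state. Choose an integer $\Delta$ such that $\theta\Delta/(6\ell)$ is an integer. Draw the following bijections between blocks, independently and uniformly:

- $\Delta$ *ladder* bijections from block $(y,i-1)$ to block $(y,i)$, for each $y$ and $1\le i\le L$;
- $\theta\Delta/(6\ell)$ *jump* bijections for each ordered pair of blocks, equal pairs included.

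Let $t_0$ be uniform in block $(Y,0)$. Obtain $t_i$ from $t_{i-1}$ by a uniformly chosen ladder bijection. With probability $1-\theta$, set $t_i'=t_i$. Otherwise obtain $t_i'$ from $t_i$ by a uniformly chosen outgoing jump bijection. The path is

$$\{t_0,t_0\},\ \{t_0,t_0'\},\ \{t_0,t_1\},\ \{t_1,t_1'\},\ \dots,\ \{t_{L-1},t_L\},\ \{t_L,t_L'\}.$$

It has $2L+1\le s$ steps, and we pad it to $s$ steps with copies of $\{t_L,t_L\}$. The rule that maps a token to its class errs only on jumps. Its error is at most $\beta\theta\le\eta$, so PM holds.

Each $t_i$ is uniform in its block. Hence every edge of every bijection, of either kind, carries the same target mass $\beta/(2M\Delta s)$. An interior token has $\Delta$ upward edges, $\Delta$ downward edges, and $2\theta\Delta$ jump edges spread evenly over the states. It also has a loop, whose mass is the same for all interior tokens.

With probability $\beta(1-\theta)\ell/s\ge\beta/20$, the test input is such a loop at a middle token. Condition on this event and call that token the *root*. Its class is the correct label.

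*Step 2: reduction to a tree.* When a token is queried, we list all records containing it, with their masses. This determines $D$ at that token. We give the list of the root for free.

Reveal the instance only as the queries require. For fixed $\Delta$, the number of tokens seen is bounded independently of $M$. So as $M\to\infty$, with probability $1-o(1)$, all listed neighbors are distinct and new, except the one through which the queried token was found. New tokens have uniformly random names, and the lists of all interior tokens have the same form. A fresh record, or a query at an unseen token, starts a separate tree that is asymptotically independent of the rest.

We may postpone deciding which bijection leads to a listed neighbor until that neighbor is queried. The choice is then uniform among the edges not yet assigned. At most $Q+1$ edges at any token have been assigned. So as $\Delta\to\infty$, the choice is within $o(1)$ in TV of uniform among all edges.

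These bounds are uniform over predictors. For large $\Delta$, and then large $M$, the experiment is thus within $1/20$ in TV of the following game. The root has a uniform class and a uniform middle level. In each of $Q$ moves, the learner either starts an independent tree or requests a new child of an existing token. A child of an interior state $(y,i)$ has

- state $(y,i+1)$ or $(y,i-1)$, each with probability $1/(2+2\theta)$;
- a uniformly random state, with probability $\theta/(1+\theta)$.

The learner sees the state of a token only if its level is $0$ or $L$.

*Step 3: hiding the middle.* We help the learner by *exposing* the states of three kinds of token: those in independent trees, those whose uniformly redrawn state lies outside the middle, and all descendants of exposed tokens. The other tokens, including the root, are *hidden*.

A child of a hidden interior token is exposed with probability $2\theta/(3+3\theta)$. Its state is then independent of its parent's. Otherwise the child is hidden and carries an independent *mark*. With probability $\nu=\theta/(3+\theta)\ge\theta/4$, the mark is a reset to a uniform middle state. Otherwise it is a fair $\pm1$ step in level.

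Now modify the game. Hidden levels range over $\mathbb Z$, always follow the interior rule, and are never shown. The two games can be coupled to agree until a hidden token reaches level $0$ or $L$. In the modified game, the learner's whole view, including the shape of the tree, is independent of the root's state and of all marks. Its answer is therefore wrong with probability $1/2$.

Condition on this view, and fix a hidden token. If its level is $0$ or $L$, trace back to the last reset, or to the root. For some $j\le Q$, the last $j$ marks are all steps, and their sum is at least $\ell$ in absolute value. For a given $j$, Hoeffding's inequality bounds the probability of this by

$$2(1-\nu)^je^{-\ell^2/(2j)}\le2e^{-\ell\sqrt{2\nu}}\le2e^{-\ell\sqrt{\theta/2}}=2e^{-k}.$$

By a union bound over tokens and over $j$, the games disagree with probability at most $2Q^2e^{-k}\le1/4$.

The conditional error in the original experiment is thus at least $\frac12-\frac14-\frac1{20}=\frac15$. Some instance therefore has risk at least

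$$\beta/100\ge c\min\{1,\eta s^2/\log^2Q\}.$$

Using the better of the two constructions proves the theorem. □

### A.4. Proof of Proposition 4.1

Take $H$ from Lemma A.1, and call an edge *cut* if its endpoints have different labels under $H$. Let $f_t(n)$ be one minus the probability that the guided walk from $n$ reaches a labeled record within $t$ proposals without crossing a cut edge. Then $f_t$ is grounded and non-increasing in $t$, and

$$\mathcal E\le2\,\mathbb Ef_{N_0}(V)+4\eta.\tag{5}$$

Let $P_J$ be the kernel of the guided walk, and let $\psi(n)$ be its probability of crossing a cut edge in one proposal. Off labeled records, $f_{t+1}\le\psi+P_Jf_t$. The average $\phi=\frac1{N_0}\sum_{t<N_0}f_t$ therefore satisfies $f_{N_0}\le\phi\le1$ and, off labeled records,

$$\phi-P_J\phi\le\psi+1/N_0.$$

Multiply by $J_{\max}$, integrate over unlabeled $V$ and over $Z$, and add. This gives

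$$\mathbb E\big[(\chi J_+-J_-)(\phi(V)-\phi(Z))\big]\le\mathbb E[|J|;\text{cut}]+\frac{3J_{\max}}{2N_0}.$$

On labeled records, $\phi(V)-\phi(Z)\le0$. So the left side is at least

$$\mathbb E\big[J(\phi(V)-\phi(Z))\big]\ge\mathbb E\phi(V)-\mathrm{def}(J).$$

Finally, $\mathbb E[|J|;\text{cut}]\le\kappa\eta+\mathbb E(|J|-\kappa)_+$. Substituting into (5) gives (3). □

### A.5. Proof of Theorem 4.1

Use the path and the index $I$ from the proof of Lemma A.2. Let $J^\star$ be the density, with respect to $\mu$, of the signed measure

$$A\mapsto\frac12\,\mathbb E\sum_{i\le I}\big(\mathbf 1_A(V_i,Z_i)-\mathbf 1_A(V_{i-1},Z_i)\big).$$

By (4), $|J^\star|\le\lambda/2$. Also $\|J^\star\|_1\le s$, so $\|J^\star\|^2\le s\lambda/2$. For bounded grounded $U$, telescoping gives

$$\mathbb E\big[J^\star(U(V)-U(Z))\big]=\tfrac12\mathbb EU(V_I)=\mathbb EU(V).$$

Hence $J^\star$ is feasible.

By Lemma A.3, $d=-\nabla T$ is also feasible. A square-integrable flow is thus feasible exactly when its image under $\Pi$ is $d$. Since $J^\star$ is not clipped at radius $\lambda$, we have $\mathcal TJ^\star=J^\star+d-\Pi J^\star=J^\star$.

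Set $\alpha=\delta/(64R)$. By Lemma A.5, $\|g_R-J^\star\|\le\|J^\star\|+4R\alpha$, and so $\|g_R\|\le2\sqrt{s\lambda}$. We now bound the last three terms of (3).

*Overload.* We have $|J|\le\lambda+|g_R|/R$. The inequality $(x-t)_+\le x^2/(4t)$ gives

$$\mathbb E(|J|-\kappa)_+\le\frac{s\lambda}{R^2(\kappa-\lambda)}=\frac\delta8.$$

*Defect.* The definition of $\mathcal T$ gives $\Pi(c_k+\mathcal Tg_k-g_k)=d$, so each of these flows is feasible. The output $J=\frac1R\sum_{k<R}(c_k+g_{k+1}-g_k)$ is within $4\alpha$ of their average in $L^2$. Hence $\mathrm{def}(J)\le8\alpha\le\delta/8$.

*Horizon.* By Lemma A.4, we may take $J_{\max}=(2\lambda R/\delta)^C$. Choose $N_0=\lceil6J_{\max}/\delta\rceil$.

The three terms sum to at most $\delta/4+\delta/4+\delta/2=\delta$. The guided walk evaluates $J$ at most $N_0$ times, so Lemma A.4 gives the query count. The construction never reads label values, so Proposition 4.1 applies to every labeling that satisfies $\mathrm{PM}(\eta)$. □
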